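\documentclass[letterpaper, 10pt, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\bTheta{\boldsymbol{\Theta}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\sW{\mathsf{W}}
\def\sn{\mathsf{n}}
\def\Ob{\overline{\Omega}}
\def\wt{\widetilde}
\def\eps{\epsilon}
\def\bra{\langle}
\def\ket{\rangle}
\def\diag{\mathrm{diag}}

\title{\LARGE \bf Gaussian rigidity and global optimality of plant-order linear observers in nondegenerate low-loss coherent quantum filtering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
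This paper deals with mean square optimal coherent quantum filtering for a stable linear quantum plant. The observer has as many variables as the plant, and all of them enter the estimation error. A stationary point among linear observers is known to remain stationary under Weyl variations, which make the observer nonlinear. We prove a global counterpart of this result for plants which are sufficiently weakly coupled to the fields that the observer does not receive. We assume two rank conditions and a condition on a Lagrange multiplier, the last of which holds automatically when the estimation errors commute. A time-invariant linear observer without auxiliary noise then minimizes the cost over all nonlinear and time-varying Markovian observers with the same variables. The excess cost of any competitor bounds its mean square distance from this observer. The result cannot be obtained by relaxing the order, because on a nonempty open set of such plants, linear observers with additional modes do strictly better. The proof rests on a rigidity inequality for weakly mixed Gaussian states, which shows that nonlinear dynamics cannot supply extra memory without a charge in the estimation error.
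\end{abstract}

\section{INTRODUCTION}

Open quantum systems driven by boson fields are modelled by Hudson-Parthasarathy quantum stochastic differential equations (QSDEs) \cite{HP,P}. A quadratic Hamiltonian and linear coupling operators give an open quantum harmonic oscillator (OQHO), the standard plant of linear quantum control \cite{JNP,NJP}. In coherent quantum filtering (CQF), the output of such a plant is passed, without measurement, to a second quantum system whose variables have to approximate those of the plant. These variables must keep their canonical commutation relations (CCRs). Hence the conditional expectation argument, which makes the Kalman filter optimal among all filters, is not available.

Linear coherent observers were studied in \cite{MJ,AMPJM}, and first-order optimality conditions within this class were found in \cite{VP} by means of Lagrange multipliers. Vladimirov \cite{V1,V2} raised the question whether a nonlinear observer can do better for a linear plant. He showed in \cite{V2} that stationarity among linear observers implies stationarity under Weyl variations of the Hamiltonian and coupling operators. This first-order statement leaves even local minimality undecided, and we know of no published result on global optimality among nonlinear observers of a given order. In classical LQG theory, local information is made global through a hidden convex problem over systems of all orders; see, for example, \cite{ZT}. That route is closed as soon as additional modes lower the cost. In this case one might also expect a nonlinear observer to imitate the missing modes inside its infinite-dimensional Hilbert space.

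We show that such imitation does not pay when losses are small. The observer is of the same order as the plant, and all plant and observer variables enter the cost. The plant is stable, starts in its invariant state, and is coupled to the unobserved fields with a small intensity $\gamma$. We impose two rank conditions (A1), (A2), which are generic if the observed field dimension exceeds neither the plant order nor the unobserved field dimension. A third condition (A3) holds, in particular, whenever the estimation errors commute. Under these assumptions, Theorem~\ref{th:main} gives a linear observer which is globally optimal among all Markovian observers of that order. The competitors may have arbitrary time-varying energy operators, scattering matrices and auxiliary vacuum inputs. Theorem~\ref{th:modes} shows that, on an open set of these plants, the same observer is strictly outperformed by a larger linear one.

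Our starting point is the lossless case, where the optimal observer is a coherent quantum absorber in the sense of Stannigel, Rabl and Zoller \cite{SRZ}; see also \cite{KY} on pure Gaussian steady states. For $\gamma>0$, the excess cost of a competitor is a positive quadratic form in its deviation from the linear observer, minus a linear term which need not vanish. We show that the linear term is in fact quadratically small. Stationarity is used to factorize this term, in the spirit of the optimality conditions of $H_2$ model reduction \cite{ML}. The new ingredient is Theorem~\ref{th:rigid}, in which a mean square deviation, akin to the quantum transport cost of \cite{DT}, controls an energy-weighted Hellinger distance. Classical bounds of this kind require smoothing by noise \cite{PW}. Indeed, rounding a Gaussian variable changes it very little in mean square and frees its lower digits for storage.

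Sections~\ref{sec:not}--\ref{sec:CQF} fix the notation, the plants and the filtering problem. Section~\ref{sec:lin} constructs the linear observer. Section~\ref{sec:rigid} proves the rigidity inequality, and Section~\ref{sec:main} derives the main result from it. Section~\ref{sec:modes} treats additional modes, and Section~\ref{sec:conc} concludes.

\section{PRINCIPAL NOTATION}\label{sec:not}

For vectors of operators, $[X,Y^\rT]:=([X_j,Y_k])_{j,k}$, the entrywise adjoint is $(\cdot)^\#$, and $(\cdot)^\dagger:=((\cdot)^\#)^\rT$. CCRs and commutativity are meant in the Weyl form. Inner products $\bra\cdot,\cdot\ket$ are antilinear in the first argument and are of Frobenius type for matrices. We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ for $L^2$ and Hilbert-Schmidt norms. The expectation $\bE$ refers to a unit vector $\psi$. Second moments mean $\bE(\zeta_1\zeta_2):=\bra\zeta_1^\dagger\psi,\zeta_2\psi\ket$, and $\|\zeta\psi\|^2:=\sum_k\|\zeta_k\psi\|^2$.

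For a field of any even dimension, $J:=\bJ\otimes I$ with $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and $\Omega:=I+iJ$ is the vacuum Ito matrix. Thus
\begin{equation}\label{Om}
\Omega\Ob=0,\qquad J\Ob=i\Ob,\qquad \Omega J=-i\Omega .
\end{equation}
A field $Y$ and a matrix kernel $f\in L^2(0,\infty)$ define $Y_t(f):=\int_{-\infty}^tf(t-s)\rd Y(s)$. The Laplace transform of $f$ is $\widehat f$. Outside Section~\ref{sec:rigid}, the constants in $\lesssim$ and $O(\cdot)$ do not depend on $\gamma$, on time, or on the competing observer.

\section{LINEAR QUANTUM PLANTS WITH LOSSES}\label{sec:plant}

The plant has $n$ variables with $[X,X^\rT]=2i\Theta$, $\det\Theta\ne0$, and the Hamiltonian $\frac12X^\rT RX$. It is coupled through $NX$ and $\sqrt\gamma MX$ to vacuum fields $W$ and $\wt W$ of even dimensions $p$ and $m$. The matrices $R=R^\rT$, $N$, $M$ are real, and
\begin{equation}\label{plant}
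\rd X=A_\gamma X\rd t+B\rd W+\sqrt\gamma\wt B\rd\wt W,\qquad
\rd Y=CX\rd t+\rd W,\qquad
\rd V=\sqrt\gamma\wt CX\rd t+\rd\wt W,
\end{equation}
where
\[
A_\gamma:=2\Theta(R+N^\rT JN+\gamma M^\rT JM),\quad B:=2\Theta N^\rT,\quad \wt B:=2\Theta M^\rT,\quad C:=2JN,\quad \wt C:=2JM .
\]
The observer receives $Y$, while $V$ is lost. For example, a plant with coupling matrix $M$, followed by a transmission line of efficiency $1-\gamma$, corresponds to $N=\sqrt{1-\gamma}M$.

We assume that $A:=A_0$ is Hurwitz and that $\gamma$ is small. The plant is taken in its invariant state, by solving (\ref{plant}) on the whole time axis. The outputs $Y$, $V$ have the same CCRs as the inputs, and their increments before time $t$ commute with $X(t)$. For complex row kernels $k$, $\wt k$,
\begin{equation}\label{iso}
\|(W_t(k)+\wt W_t(\wt k))\psi\|^2=\tfrac12\|k\Ob\|_2^2+\tfrac12\|\wt k\Ob\|_2^2 .
\end{equation}
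Every such variable with real kernels can also be written as
\begin{equation}\label{complete}
W_t(k)+\wt W_t(\wt k)=\eta_0X(t)+Y_t(f_1)+V_t(f_2)
\end{equation}
with a real row $\eta_0$ and real $f_1,f_2\in L^2$. Indeed, eliminating the inputs from (\ref{plant}) gives $\rd X=-\Theta A_\gamma^\rT\Theta^{-1}X\rd t+B\rd Y+\sqrt\gamma\wt B\rd V$. This equation is stable in reverse time. It therefore expresses the past of $X$, and hence the past inputs, through $X(t)$ and the past outputs.

Let $P$ solve $AP+PA^\rT+BB^\rT=0$. The two rank conditions are as follows.
\begin{itemize}
\item[(A1)] The matrix $\Omega M(\lambda I-A)^{-1}B\Ob$ has rank $p/2$ for some $\lambda\in\mathbb C$.
\item[(A2)] The pair $(A,(P+i\Theta)M^\rT\Ob)$ is controllable.
\end{itemize}
The Gramian $P+i\Theta=\int_0^\infty\re^{sA}B\Omega B^\rT\re^{sA^\rT}\rd s$ has an $A$-invariant range, so (A2) implies $P+i\Theta\succ0$.

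If $p\leqslant\min(n,m)$, both conditions hold for almost all stable plants, and also for almost all of those with $M=N$. Since each asks for a rational function of the data to be nonzero, one instance of each suffices. Take $M=N$, padded with zeros if necessary. For (A1), use $p/2$ copies of the oscillator of Section~\ref{sec:modes} and leave the other modes uncoupled. For (A2), couple $n/2$ modes with distinct positive frequencies to one channel, each through $\delta\,\diag(1,2)$. As $\delta\to0$, we have $P\to\frac54I$, and the limiting pair is controllable.

\section{FILTERING PROBLEM FOR NONLINEAR OBSERVERS}\label{sec:CQF}

The observer has $n$ variables $\xi$ with a prescribed nonsingular CCR matrix $\vartheta$, and may use an auxiliary vacuum field $\omega$ of any dimension. It is switched on at $t=0$ in a state independent of the plant. The vector $\psi$ is the product of the field vacuum and a purification of that state.

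Let $\mathfrak N_t$ be the von Neumann algebra generated by $X(t)$, $\xi(t)$ and the increments of $W,\wt W,\omega$ after time $t$. A strongly measurable process $\xi(t)$, $t\geqslant0$, is called an \emph{admissible observer} if
\begin{itemize}
\item[(O1)] $[\xi(t),\xi(t)^\rT]=2i\vartheta$, and $\xi(t)$ commutes with $X(t)$, with the increments of $V$ before $t$, and with those of $W,\wt W,\omega$ after $t$;
\item[(O2)] the Weyl operators $\re^{iu^\rT\xi(s)}$ belong to $\mathfrak N_t$ for all $s\geqslant t$.
\end{itemize}
Condition (O2) says that the observer has no memory other than $\xi$. Both conditions hold for any cascade \cite{GJ} in which the Hamiltonian, coupling and scattering operators of the observer are functions of $\xi$ and $t$, provided the QSDE has a unitary solution. Nothing else about the observer will be used.

The CQF problem is
\begin{equation}\label{CQF}
\cZ:=\limsup_{T\to\infty}\frac1T\int_0^T\bE(E(t)^\rT E(t))\rd t\longrightarrow\min,\qquad E:=X-\xi .
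\end{equation}
An error $FX-G\xi$ with nonsingular square $F$, $G$ reduces to this form by a change of variables. For ergodic observers, (\ref{CQF}) is the steady-state cost of \cite{V2}. There the coupling to $\omega$ is prescribed, whereas here it is free. It will vanish at the optimum, so the problem with zero prescribed coupling is solved as well. The entries of $E$ commute exactly when $\vartheta=-\Theta$, which is the only case where the uncertainty relation allows all of them to be small.

\section{STATIONARY LINEAR OBSERVERS}\label{sec:lin}

For a Hurwitz matrix $a\in\mathbb R^{n\times n}$ and $b\in\mathbb R^{n\times p}$, let
\begin{equation}\label{ell}
\rd\ell=a\ell\rd t+b\rd Y,\qquad \ell(t)=Y_t(h),\qquad h(s):=\re^{sa}b .
\end{equation}
If $\int_0^\infty hJh^\rT\rd s=\vartheta$, that is, $a\vartheta+\vartheta a^\rT+bJb^\rT=0$, then (\ref{ell}) describes an OQHO \cite{JNP}. Started at $t=0$ with finite second moments, this OQHO is admissible and has the same cost as the stationary process $\ell$. The vector $\cX:=(X^\rT,\ell^\rT)^\rT$ satisfies $\rd\cX=\cA\cX\rd t+\cB\rd W+\sqrt\gamma\wt\cB\rd\wt W$, where
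\[
\cA:=\begin{bmatrix}A_\gamma&0\\bC&a\end{bmatrix},\qquad \cB:=\begin{bmatrix}B\\b\end{bmatrix},\qquad\wt\cB:=\begin{bmatrix}\wt B\\0\end{bmatrix}.
\]
Its covariance matrix $\cP+i\bTheta:=\bE(\cX\cX^\rT)$ solves a Lyapunov equation and is smooth in $(a,b,\gamma)$.

As in \cite{VP}, we treat the CCR constraint with a real antisymmetric multiplier $\Lambda$. Put $\Upsilon:=I+i\Lambda$ and $\|\zeta\|_\Lambda^2:=\bE(\zeta^\rT\Upsilon\zeta)$ for vectors $\zeta$ with self-adjoint entries. Then
\begin{equation}\label{Lnorm}
\|\zeta\|_\Lambda^2=\bE(\zeta^\rT\zeta)-\bra\Lambda,\Im\bE(\zeta\zeta^\rT)\ket\geqslant(1-\|\Lambda\|)\|\zeta\psi\|^2 .
\end{equation}
For any real kernel $h\in L^2$, the Lagrange function is
\begin{equation}\label{Lag}
\cL_\gamma(h,\Lambda):=\|(X-Y_t(h))\psi\|^2+\Big\bra\Lambda,\vartheta-\int_0^\infty hJh^\rT\rd s\Big\ket=\|X-Y_t(h)\|_\Lambda^2+\bra\Lambda,\Theta+\vartheta\ket .
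\end{equation}

First let $\gamma=0$. Define
\[
K:=PC^\rT+B,\qquad H:=(P+i\Theta)\Theta^{-1},\qquad \mu(t):=\int_{-\infty}^t\re^{(t-s)A}KJ\rd Y(s).
\]
From $KJ=2PN^\rT+BJ$, $\Theta^{-1}A+A^\rT\Theta^{-1}=4N^\rT JN$ and (\ref{Om}), we obtain
\begin{equation}\label{absorb}
KJ\Ob=HB\Ob,\qquad HA-AH=4PN^\rT JN-2BN=KJC .
\end{equation}
Hence $\rd(\mu-HX)=A(\mu-HX)\rd t+(KJ-HB)\rd W$, and (\ref{iso}) gives the absorber property
\begin{equation}\label{dark}
\mu\psi=HX\psi .
\end{equation}
Under (A2), the matrices $H$ and $\bE(X\mu^\rT)=(P+i\Theta)H^\rT$ are nonsingular, and $\bE(\mu\mu^\rT)\succ0$. In particular, $(A,KJ)$ is controllable. For $\|\Lambda\|\leqslant1$, the form $\|S\mu\|_\Lambda^2$ dominates a positive multiple of $\Tr(\Upsilon^\rT SS^\rT)=\|S\|_2^2$. The minimum in
\begin{equation}\label{dual}
\varphi(\Lambda):=\min_{S\in\mathbb R^{n\times n}}\|X-S\mu\|_\Lambda^2+\bra\Lambda,\Theta+\vartheta\ket,\qquad\|\Lambda\|\leqslant1,
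\end{equation}
is therefore attained at a unique $S$, and $\varphi$ is smooth and concave. Our last assumption is
\begin{itemize}
\item[(A3)] the function $\varphi$ attains its maximum at a point $\Lambda_0$ with $\|\Lambda_0\|<1$.
\end{itemize}
We call the problem \emph{nondegenerate} if (A1)--(A3) hold. Condition (A3) does restrict $\vartheta$. It fails for large $\vartheta$, and we do not assert it for $\vartheta=\Theta$.

\begin{lem}\label{lem:zero}
Let $\gamma=0$ and suppose (A2) holds. If $\vartheta=-\Theta$, then (A3) holds. Under (A3), the minimizer $S_0$ in (\ref{dual}) at $\Lambda_0$ is nonsingular, and $S_0\mu$ has the CCR matrix $\vartheta$. Moreover, its kernel is a critical point of $\cL_0(\cdot,\Lambda_0)$ on the whole of $L^2$.
\end{lem}
\begin{proof}
Let $\vartheta=-\Theta$, and write a maximizer as $U^\rT\diag(\lambda_k\bJ)U$ with $U$ orthogonal. The minimization in (\ref{dual}) splits over consecutive pairs of rows $s_1,s_2$ of $US$. Let $u_1,u_2$ be the corresponding rows of $U$. If $\lambda_k=\pm1$, then by (\ref{dark}) the $k$th term is
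\[
\|(u_1\pm iu_2-(s_1\pm is_2)H)X\psi\|^2,
\]
whose minimum is zero. If $\lambda_k=0$, the term is $\sum_j\|(u_j-s_jH)X\psi\|^2$. Its minimum is positive, because $\Im H=I$, so that $u_j=s_jH$ would force $s_j=0$ and $u_j=0$. Replacing $\lambda_k=\pm1$ by $0$ would thus increase $\varphi$, which proves (A3).

Under (A3), the gradient of $\varphi$ vanishes at $\Lambda_0$. By (\ref{Lag}), this means that $S_0\mu$ has the CCR matrix $\vartheta$, whence $\det S_0\ne0$. Put $Q:=(I+i\Lambda_0)(I-S_0H)$. If $\zeta$ has self-adjoint entries and commutes with $X$, then $\bE(\zeta X^\rT)$ is real, and
\[
\Re\bE\big(\zeta^\rT(I+i\Lambda_0)(X-S_0\mu)\big)=\bE(\zeta^\rT(\Re Q)X).
\]
This vanishes for all $\zeta=S\mu$ by the minimality of $S_0$. Since $\bE(X\mu^\rT)$ is nonsingular, $\Re Q=0$. The expression therefore vanishes for all $\zeta=Y_t(f)$ with real $f$.
\end{proof}

\begin{lem}\label{lem:branch}
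Suppose (A1)--(A3) hold. For small $\gamma$, the function $(a,b,\Lambda)\mapsto\cL_\gamma(h,\Lambda)$, with $h$ from (\ref{ell}), has a locally unique critical point which equals $(S_0AS_0^{-1},S_0KJ,\Lambda_0)$ at $\gamma=0$. Nondegeneracy is an open condition on the data $(R,N,M,\vartheta)$, and the critical point is jointly smooth in the data and $\gamma$.
\end{lem}
\begin{proof}
At $\gamma=0$, the stated point is critical by Lemma~\ref{lem:zero}. Since the whole gradient in $h$ vanishes there, the Hessian in $(a,b)$ is $2\|Y_t(\delta h)\|_{\Lambda_0}^2$, where
\begin{equation}\label{tangent}
\delta h(s)=\re^{sa}\delta b+\int_0^s\re^{(s-u)a}\delta a\,h(u)\rd u .
\end{equation}
Controllability of $(a,b)$ makes $(\delta a,\delta b)\mapsto\delta h$ injective. Also, $Y_t(\delta h)\psi\neq0$ for $\delta h\neq0$, because $\Im\bE(Y_t(\delta h)^\rT Y_t(\delta hJ))=\|\delta h\|_2^2$. By (\ref{Lnorm}), this Hessian is positive definite.

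The variations (\ref{tangent}) include $\delta h=Sh$ for every real $S$. They change the CCR matrix by $S\vartheta+\vartheta S^\rT$, which ranges over all antisymmetric matrices. The full Hessian in $(a,b,\Lambda)$ is therefore nonsingular, and the implicit function theorem applies.

The same argument applies to the function of $(S,\Lambda)$ in (\ref{dual}). Thus $(S_0,\Lambda_0)$ persists as a critical point for nearby data, and $\Lambda_0$ remains a maximizer by concavity. Conditions (A1), (A2) are open as well.
\end{proof}

From now on, $a$, $b$, $\Lambda$, $h$, $\ell$ refer to this critical point. We take $\gamma$ so small that $a$ is Hurwitz and $\|\Lambda\|<1$. The process $\ell$ has the CCR matrix $\vartheta$. Put $E_*:=X-\ell$ and $\cZ_*:=\|E_*\psi\|^2$. For an admissible observer, let
\[
r(t):=\xi(t)-\ell(t),\qquad\eps(t):=\|r(t)\psi\|,
\]
with $\eps(t):=\infty$ if $\xi(t)$ has an infinite second moment. The errors $E$ and $E_*$ have the same CCR matrix, so whenever $\eps(t)<\infty$, (\ref{Lnorm}) gives
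\begin{equation}\label{excess}
\bE(E^\rT E)-\cZ_*=\|r\|_\Lambda^2-2\Re\bE(r^\rT\Upsilon E_*).
\end{equation}
For real $f_1\in L^2$, we have
\begin{equation}\label{grad}
\Re\bE(Y_t(f_1)^\rT\Upsilon E_*(t))=\int_0^\infty\bra f_1,g\ket\rd s,\quad
g(s):=\Re\Big(\Upsilon\begin{bmatrix}I&-I\end{bmatrix}\re^{s\cA}\Big((\cP-i\bTheta)\begin{bmatrix}C^\rT\\0\end{bmatrix}+\cB\Ob\Big)\Big).
\end{equation}
The \emph{residual} $g$ is orthogonal to the variations (\ref{tangent}), and it vanishes at $\gamma=0$.

Fix a circle $\mathfrak C$ in the open left half-plane which encloses the spectrum of $A$ and on which the matrix in (A1) has rank $p/2$. A kernel $k$ is called \emph{tame} if $\widehat k$ is a strictly proper rational function with all its poles inside $\mathfrak C$. We then put $\|k\|_*:=\max_{\mathfrak C}\|\widehat k\|$. For small $\gamma$, the spectrum of $\cA$ lies inside $\mathfrak C$. Hence $g$ is tame, and $\|g\|_*\lesssim\gamma$ by smoothness.

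\begin{lem}\label{lem:factor}
There is a real tame kernel $f$ with $\|f\|_*\lesssim\gamma$ such that $\phi(t):=Y_t(f)$ commutes with $\cX(t)$ and, for every admissible observer with $\eps(t)<\infty$,
\begin{equation}\label{factor}
\Re\bE(r(t)^\rT\Upsilon E_*(t))=\Im\bE\Big(r(t)^\rT\Big(\phi(t)+(a^\rT-I)\int_{-\infty}^t\re^{s-t}\phi(s)\rd s\Big)\Big).
\end{equation}
\end{lem}
\begin{proof}
By (\ref{Om}) and (\ref{iso}), a complex input kernel $k_1+ik_2$ acts on $\psi$ in the same way as the real kernel $k_1+k_2J$. Together with (\ref{complete}), this gives
\[
i\Upsilon E_*\psi=(\eta_0X+Y_t(f_1)+V_t(f_2))\psi
\]
with real $\eta_0,f_1,f_2$. Both $\xi(t)$ and $\ell(t)$ commute with $X(t)$ and $V_t(f_2)$, so
\[
\Re\bE(r^\rT\Upsilon E_*)=\Im\bE(r^\rT Y_t(f_1)).
\]
The same identity holds with $r$ replaced by any real linear functional of the past of $Y$. Comparison with (\ref{grad}) yields $f_1=gJ$.

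Let $\varpi(u):=\int_0^\infty\re^{sa^\rT}g(u+s)\rd s$. This kernel is tame, and $g=-\dot\varpi-a^\rT\varpi$. The orthogonality of $g$ to (\ref{tangent}) means that $\varpi(0)=0$ and $\int_0^\infty\varpi h^\rT\rd s=0$. Put $f:=-(\dot\varpi+\varpi)J$. Integration by parts gives
\[
\int_0^\infty fJh^\rT\rd s=-\varpi(0)b^\rT+\int_0^\infty\varpi h^\rT\rd s\,(I-a^\rT)=0 .
\]
Thus $\phi(t)$ commutes with $\ell(t)$, as well as with $X(t)$. Finally,
\[
\widehat f=(\lambda+1)(\lambda I+a^\rT)^{-1}\widehat gJ,\qquad
\widehat gJ=\widehat f+(a^\rT-I)\frac{\widehat f}{\lambda+1}.
\]
The first relation gives the bound on $f$, and the second gives (\ref{factor}).
\end{proof}

\section{RIGIDITY OF WEAKLY MIXED GAUSSIAN STATES}\label{sec:rigid}

This section is independent of the filtering problem. Let $x$ and $v$ be vectors of $2d$ self-adjoint operators each, which jointly satisfy CCRs with $[x,x^\rT]=2i\Theta_x$ and $[x,v^\rT]=0$. Let $\psi$ be a unit vector in which they have finite second moments. Let $\bE_*$ be a zero-mean Gaussian state for the same CCRs. For a real square matrix $D$, put
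\[
y:=Dx-v,\qquad \nu:=\begin{bmatrix}I_d&iI_d\end{bmatrix}y .
\]
We assume that, for some $L\geqslant1$ and $\theta>0$,
\begin{itemize}
\item[(R1)] $\|D^{\pm1}\|\leqslant L$, $\|\Theta_x^{\pm1}\|\leqslant L$ and $L^{-1}\theta^{6/5}I\preccurlyeq\bE_*(xx^\rT)\preccurlyeq LI$;
\item[(R2)] $v$ has the same state under $\psi$ as under $\bE_*$, and $\bE_*(v^\rT v)\leqslant L\theta$;
\item[(R3)] $\bE_*(\nu^\dagger\nu)=0$.
\end{itemize}
By the Stone-von Neumann theorem \cite{F}, $x$ acts irreducibly on a tensor factor of the underlying space. Let $\sigma$ and $\rho$ be the density operators induced on this factor by $\psi$ and $\bE_*$. Williamson's theorem \cite{W} provides annihilation operators $\beta_1,\dots,\beta_d$, linear in $x$, such that $\rho=\prod_j(1-t_j)t_j^{\beta_j^\dagger\beta_j}$. Put $\sn:=\beta^\dagger\beta$.

\begin{theorem}\label{th:rigid}
There are $\theta_0,c>0$, depending only on $d$ and $L$, such that (R1)--(R3) with $\theta\leqslant\theta_0$ imply
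\begin{equation}\label{hell}
\|(\sqrt\sigma-\sqrt\rho)(1+\sn)^{1/2}\|_2\leqslant c\|\nu\psi\| .
\end{equation}
Moreover, let $\zeta=\eta x$, with a complex row $\eta$, satisfy $\Re\bE_*(x\zeta)=0$. Then every bounded self-adjoint operator $\Xi$ in the algebra generated by $x$ satisfies
\begin{equation}\label{stein}
|\Re\bra\Xi\psi,\zeta\psi\ket|\leqslant c\|\eta\|\,\|\nu\psi\|\,\|\Xi\psi\| .
\end{equation}
\end{theorem}
\begin{proof}
All constants below depend only on $d$ and $L$, and $c$ may change from line to line.

\emph{Step 1: normal form.} The CCR matrix $\Theta_v$ of $v$ is $O(\theta)$ by (R2). Hence the CCR matrix $\Theta_y=D\Theta_xD^\rT+\Theta_v$ of $y$ and its inverse are bounded. By (R3), $[\nu,\nu^\rT]=0$ and $[\nu,\nu^\dagger]=\bE_*(\nu\nu^\dagger)\succcurlyeq0$. After a bounded and boundedly invertible linear change, we may thus assume that $\nu$ consists of standard annihilation operators. Put $\eps:=\|\nu\psi\|$.

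The vector $\wt v:=v+\Theta_v\Theta_y^{-1}y$ commutes with $y$. By (R3), it is uncorrelated with $y$ under $\bE_*$, so that $\bE_*(\wt v^\rT\wt v)\leqslant L\theta$. Furthermore,
\begin{equation}\label{split}
v=\wt v+O(\theta)y,\qquad x=D^{-1}\wt v+O(1)y,
\end{equation}
where the $O$-terms are real matrices. It follows that $\bE_*(xx^\rT)$ is within $O(\theta)$ of a matrix of rank $d$.

The Williamson transformation and its inverse are bounded by (R1). In Williamson coordinates, the covariance matrix has the eigenvalues $2n_j$ and $2n_j+2$, where $n_j:=t_j/(1-t_j)$. Consequently,
\begin{equation}\label{occ}
\theta^{6/5}\lesssim t_j\lesssim\theta .
\end{equation}

\emph{Step 2: truncated characteristic functions.} Let $\Pi_j$ be the spectral projection of $\nu^\dagger\nu$ on $[0,j]$. Put $\psi_j:=\Pi_j\psi$, and let $\sigma_j$ be the reduced operator of $|\psi_j\ket\bra\psi_j|$ on the factor of $x$. Then
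\begin{equation}\label{tails}
\sum_{j\geqslant0}\|\psi-\psi_j\|^2=\eps^2 .
\end{equation}
For $\alpha\in\mathbb C^d$ and $s>0$, the exponential series and the Cauchy-Schwarz inequality give
\[
\|\re^{\alpha^\rT\nu}\Pi_j\|\leqslant\sum_l\binom jl^{1/2}\frac{\|\alpha\|^l}{\sqrt{l!}}\leqslant(1+1/s)^{j/2}\re^{s\|\alpha\|^2/2},
\]
\[
\|\re^{\alpha^\rT\nu^\#}\Pi_j\|\leqslant\sum_l\binom{j+l}l^{1/2}\frac{\|\alpha\|^l}{\sqrt{l!}}\leqslant2^{(j+1)/2}\re^{\|\alpha\|^2}.
\]
For $z\in\{x,y,v,\wt v\}$ and real $u$, write $\sW_z(u):=\re^{iu^\rT z}/\bE_*\re^{iu^\rT z}$. Then $\sW_y(u)=\re^{\alpha^\rT\nu^\#}\re^{\alpha'^\rT\nu}$ with $\alpha,\alpha'$ linear in $u$. The following operator functions therefore have entire extensions to $u\in\mathbb C^{2d}$, with
\begin{equation}\label{Wy}
\|\Pi_j\sW_y(u)\|+\|\sW_y(u)\Pi_j\|\lesssim2^j\re^{c\|u\|^2},\qquad
\|\Pi_j\sW_y(u)\Pi_j\|\leqslant(2/\theta)^j\re^{c\theta\|u\|^2}.
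\end{equation}

By (R2) and Wick's formula, $\sW_v(u)\psi$ extends to an entire function with norm $\lesssim\re^{c\theta\|u\|^2}$. By (\ref{split}), there is a linear map $u\mapsto u'$ of norm $O(\theta)$ such that
\[
\re^{iu^\rT\wt v}\psi_j=\Pi_j\re^{iu'^\rT y}\re^{iu^\rT v}\psi,\qquad \sW_v(u)=\sW_y(-u')\sW_{\wt v}(u).
\]
Here we used that $\wt v$ commutes with $\Pi_j$. These identities and (\ref{Wy}) provide entire extensions with
\begin{equation}\label{Wv}
\|\sW_{\wt v}(u)\psi_j\|\lesssim2^j\re^{c\theta\|u\|^2},\qquad\|\sW_v(u)\psi_0\|\lesssim\re^{c\theta\|u\|^2}.
\end{equation}

Again by (\ref{split}), $\sW_x(u)=\sW_y(u_1)\sW_{\wt v}(u_2)$, where $u_1,u_2$ are bounded linear functions of $u$. Put $G:=\Pi_j\sW_y(u_1)\Pi_j$ and $\Phi_j(u):=\bra\psi_j,\sW_x(u)\psi_j\ket$. Since $\Pi_0\sW_y(\cdot)\Pi_0=\Pi_0$, we have $\Phi_0(u)=\bra\psi_0,\sW_v(u_2)\psi_0\ket$. Also, $\bra\psi,\sW_v(u_2)\psi\ket=1$ by (R2). Hence
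\begin{align*}
\Phi_j(u)-1={}&\bra\psi_j-\psi_0,G\sW_{\wt v}(u_2)\psi_j\ket+\bra\sW_{\wt v}(-\overline u_2)\psi_0,G(\psi_j-\psi_0)\ket\\
&+\bra\psi_0-\psi,\sW_v(u_2)\psi\ket+\bra\sW_v(-\overline u_2)\psi_0,\psi_0-\psi\ket .
\end{align*}
Every term is entire in $u$ and contains a vector of norm at most $\eps$. By (\ref{Wy}) and (\ref{Wv}),
\begin{equation}\label{Phi}
|\Phi_j(u)-1|\lesssim(4/\theta)^j\eps\,\re^{c\theta\|u\|^2},\qquad u\in\mathbb C^{2d}.
\end{equation}

\emph{Step 3: matrix elements.} Put $\delta:=\sigma_j-\rho$. For $\alpha'=-\overline\alpha$, and with $u$ defined by $iu^\rT x=\alpha^\rT\beta^\#+\alpha'^\rT\beta$,
\[
F(\alpha,\alpha'):=\Tr(\delta\re^{\alpha^\rT\beta^\#}\re^{\alpha'^\rT\beta})=(\Phi_j(u)-1)\re^{\sum_ln_l\alpha_l\alpha_l'} .
\]
By (\ref{occ}), the entire extension of $F$ obeys a bound of the form (\ref{Phi}).

Let $|k\ket$ be the Fock basis for $\beta$, with $|k|:=k_1+\dots+k_d$. The Weyl inversion formula, followed by a shift of the integration contour, expresses the Bargmann kernel of $\delta$ as
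\begin{align*}
\sum_{k,k'}\bra k|\delta|k'\ket\frac{z^kz'^{k'}}{\sqrt{k!k'!}}
&=\pi^{-d}\int_{\mathbb C^d}F(\alpha,-\overline\alpha)\re^{-(\alpha-z')^\rT(\overline\alpha+z)}\rd\alpha\\
&=\pi^{-d}\int_{\mathbb C^d}F(\alpha+z',z-\overline\alpha)\re^{-\|\alpha\|^2}\rd\alpha .
\end{align*}
For small $\theta$, its modulus is $\lesssim(4/\theta)^j\eps\,\re^{c_1\theta(\|z\|^2+\|z'\|^2)}$.

Choose $\tau:=c_2\theta$ with $c_2\geqslant4c_1$ and $\tau\geqslant\max_lt_l$. Integrate the squared modulus of the kernel against the probability density proportional to $\re^{-\tau(\|z\|^2+\|z'\|^2)}$. By the orthogonality of monomials, the result is $\sum|\bra k|\delta|k'\ket|^2\tau^{-|k|-|k'|}$. Hence
\begin{equation}\label{delta}
\delta=\tau^{\sn/2}Z_j\tau^{\sn/2},\qquad\|Z_j\|_2\leqslant\eps_j:=c(4/\theta)^j\eps .
\end{equation}
For small $\theta$, (\ref{occ}) also gives
\begin{equation}\label{rho}
\tfrac12\tau^{5\sn/4}\preccurlyeq\rho\preccurlyeq\tau^{\sn}.
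\end{equation}

\emph{Step 4: square roots.} Let $\rho|k\ket=\rho_k|k\ket$. We claim that
\begin{equation}\label{column}
d_k^2:=\|(\sqrt{\sigma_j}-\sqrt{\rho_k})|k\ket\|^2\leqslant36\eps_j^2\tau^{|k|/2}.
\end{equation}
If $\tau^{|k|/4}\leqslant4\eps_j$, this follows from $d_k^2\leqslant\bra k|\sigma_j|k\ket+\rho_k\leqslant(2+\eps_j)\tau^{|k|}$. Otherwise, (\ref{delta}) and (\ref{rho}) imply
\[
\sigma_j+\rho_k\succcurlyeq\tfrac12\tau^{5\sn/4}-\tfrac14\tau^{\sn+|k|/4}+\tfrac12\tau^{5|k|/4}\succcurlyeq\tfrac14\tau^{5\min(\sn,|k|)/4}.
\]
Apply the scalar inequality $(\sqrt s-\sqrt{\rho_k})^2\leqslant(s-\rho_k)^2/(s+\rho_k)$ to $s=\sigma_j$. Since $(\sigma_j-\rho_k)|k\ket=\delta|k\ket$, we get
\[
d_k^2\leqslant\bra k|\delta(\sigma_j+\rho_k)^{-1}\delta|k\ket\leqslant4\eps_j^2\tau^{|k|}\max_{l\geqslant0}\tau^{l-5\min(l,|k|)/4}=4\eps_j^2\tau^{3|k|/4}.
\]
This proves (\ref{column}).

The Araki-Yamagami inequality \cite{AY} states that $\||K_1|-|K_2|\|_2\leqslant\sqrt2\|K_1-K_2\|_2$ for Hilbert-Schmidt operators. Viewing vectors in a tensor product as such operators, we obtain $\|\sqrt\sigma-\sqrt{\sigma_j}\|_2\leqslant\sqrt2\|\psi-\psi_j\|$. Put $\Delta:=\sqrt\sigma-\sqrt\rho$. Then, for all $j,l\geqslant0$,
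\[
\sum_{|k|\geqslant l}\|\Delta|k\ket\|^2\leqslant4\|\psi-\psi_j\|^2+c\eps^2(4/\theta)^{2j}\tau^{l/3}.
\]
Take $j=\lfloor l/12\rfloor$. The last term is then at most $c\eps^2(4c_2^2\theta)^{l/6}$, which is at most $c\eps^22^{-l}$ for small $\theta$. Summing over $l\geqslant0$ and using (\ref{tails}) proves (\ref{hell}).

\emph{Step 5: proof of (\ref{stein}).} The condition $\Re\bE_*(x\zeta)=0$ means that $\zeta=\sum_j(\lambda_j\beta_j-t_j\overline\lambda_j\beta_j^\dagger)$ for some $\lambda\in\mathbb C^d$, with $\|\lambda\|\lesssim\|\eta\|$. Since $\beta_j\sqrt\rho=\sqrt{t_j}\sqrt\rho\beta_j$, we have
\[
\zeta\sqrt\rho=\sqrt\rho\,\zeta',\qquad\zeta':=\sum_j\sqrt{t_j}(\lambda_j\beta_j-\overline\lambda_j\beta_j^\dagger).
\]
Thus $\zeta\sqrt\sigma=\sqrt\sigma\zeta'+\zeta\Delta-\Delta\zeta'$. The operator $\zeta'$ is skew-adjoint, so $\Tr(\sqrt\sigma\,\Xi\sqrt\sigma\zeta')$ is purely imaginary. Therefore,
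\[
|\Re\bra\Xi\psi,\zeta\psi\ket|=|\Re\Tr(\sqrt\sigma\,\Xi\zeta\sqrt\sigma)|\leqslant\|\Xi\psi\|(\|\zeta\Delta\|_2+\|\Delta\zeta'\|_2).
\]
Since $\Delta$ is self-adjoint, both norms on the right are $\lesssim\|\eta\|\eps$ by (\ref{hell}).
\end{proof}

\section{GLOBAL OPTIMALITY OF THE LINEAR OBSERVER}\label{sec:main}

Throughout this section, (A1)--(A3) hold and $\gamma>0$ is small. The vector $v$ in Theorem~\ref{th:rigid} will be built from the lost field, whose Gaussian state no observer can change. We first express the relevant vectors through this field.

\begin{lem}\label{lem:lost}
For tame complex row kernels $k,\wt k$, there are a complex row $\eta_0$ and a complex kernel $w\in L^2$ such that
\begin{equation}\label{lost}
(W_t(k)+\wt W_t(\wt k))\psi=(\eta_0X(t)+V_t(w))\psi,\qquad
\|\eta_0\|+\sqrt\gamma\|w\|_2\lesssim\|k\Ob\|_*+\sqrt\gamma\|\wt k\|_* .
\end{equation}
Furthermore, $\|\eta\cX\psi\|^2\gtrsim\gamma\|\eta\|^2$ for all complex rows $\eta$.
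\end{lem}
\begin{proof}
If $\dot\eta=\eta A_\gamma+\sqrt\gamma w\wt C$ and $\eta(0)=\eta_0$, then (\ref{plant}) gives
\[
\eta_0X(t)+V_t(w)=W_t(\eta B)+\wt W_t(w+\sqrt\gamma\eta\wt B).
\]
Put $w:=\wt k-\sqrt\gamma\eta\wt B+\gamma^{-1/2}u\Omega$, with a kernel $u$ to be chosen. By (\ref{Om}) and (\ref{iso}), it remains to solve
\[
\dot\eta=\eta A'+(\sqrt\gamma\wt k+u\Omega)\wt C,\qquad\eta B\Ob=k\Ob,\qquad A':=A_\gamma-\gamma\wt B\wt C=A+O(\gamma).
\]
We look for $(\eta,u)(s)=\frac1{2\pi i}\oint_{\mathfrak C}\re^{\lambda s}(\check\eta,\check u)(\lambda)\rd\lambda$. Tame kernels have this form, with their Laplace transforms as densities. It is thus enough to have, on $\mathfrak C$,
\[
\check\eta=(\sqrt\gamma\,\widehat{\wt k}+\check u\Omega)\wt C(\lambda I-A')^{-1},\qquad\check\eta B\Ob=\widehat k\Ob .
\]
Since $\Omega\wt C=-2i\Omega M$, the choice of $\mathfrak C$ makes $\check u\mapsto\check u\Omega\wt C(\lambda I-A')^{-1}B\Ob$ a map onto the row space of $\Ob$. Its right inverse of least norm is continuous and uniformly bounded for $\lambda\in\mathfrak C$ and small $\gamma$. This gives (\ref{lost}), because $\re^{\lambda s}$ decays exponentially, uniformly on $\mathfrak C$.

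Next, $\cP+i\bTheta=\Sigma_1+\gamma\Sigma_2$, where $\Sigma_1:=\int_0^\infty\re^{s\cA}\cB\Omega\cB^\rT\re^{s\cA^\rT}\rd s$ and $\Sigma_2$ is defined in the same way with $\wt\cB$. At $\gamma=0$, (\ref{dark}) shows that $\overline\eta\Sigma_1\eta^\rT=0$ only for $\eta=\eta_1\begin{bmatrix}-H&S_0^{-1}\end{bmatrix}$. For such a row, (\ref{absorb}) gives
\[
\eta\re^{s\cA}\wt\cB\Ob=-2\eta_1\re^{sA}(P+i\Theta)M^\rT\Ob .
\]
By (A2), this vanishes identically only if $\eta_1=0$. Hence $\Sigma_1+\Sigma_2\succ0$ at $\gamma=0$, and uniformly so for small $\gamma$. Finally, $\Sigma_1+\gamma\Sigma_2\succcurlyeq\gamma(\Sigma_1+\Sigma_2)$.
\end{proof}

Let $\cS_t$ be the closure of the real vector space $\{\Xi\psi:\Xi=\Xi^\dagger\in\mathfrak N_t\}$. The variables $\phi(t)$ of Lemma~\ref{lem:factor} generate displacements of the past input to which the linear observer does not respond. The next lemma bounds the response of any other observer in proportion to its deviation $\eps(t)$.

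\begin{lem}\label{lem:memory}
For every admissible observer, every $t$ with $\eps(t)<\infty$, and $j=1,\dots,n$,
\begin{equation}\label{memory}
|\Im\bra\chi,\phi_j(t)\psi\ket|\lesssim\gamma^{1/12}\eps(t)\|\chi\|,\qquad\chi\in\cS_t .
\end{equation}
\end{lem}
\begin{proof}
We omit the argument $t$. By continuity, it suffices to take $\chi=\Xi\psi$ with $\Xi=\Xi^\dagger\in\mathfrak N_t$. Averaging $\Xi$ over the vacuum state of the future inputs preserves the left-hand side and does not increase $\|\Xi\psi\|$. We may therefore assume that $\Xi$ belongs to the algebra generated by $X$ and $\xi$.

We apply Lemma~\ref{lem:lost} twice. The input kernels of $\ell-S_0HX$ satisfy $\|k\Ob\|_*\lesssim\gamma$, by (\ref{dark}) and smoothness, and $\|\wt k\|_*\lesssim\sqrt\gamma$. The input kernels of $-i\phi_j$ are $O(\gamma)$ in the norm $\|\cdot\|_*$. Hence
\begin{equation}\label{two}
\ell\psi=(H'X+V_t(w))\psi,\qquad-i\phi_j\psi=(\eta_0X+V_t(w_0))\psi,
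\end{equation}
where $H'=S_0H+O(\gamma)$, $\eta_0=O(\gamma)$ and $\|w\|_2+\|w_0\|_2\lesssim\sqrt\gamma$. Put $z:=V_t(\Re w_0)$, so that $\|z\psi\|\lesssim\sqrt\gamma$. Since $\Xi$ commutes with $V_t(\Im w_0)$,
\begin{equation}\label{response}
\Im\bra\Xi\psi,\phi_j\psi\ket=\Re\bra\Xi\psi,(\eta_0X+z)\psi\ket .
\end{equation}

We now couple $z$ weakly to a fictitious meter. Adjoin two modes in the vacuum state, and keep the notation $\psi$ for the enlarged vector. Let $q_1,q_2$ be the quadratures of the first mode, with $[q_1,q_2]=2i$ and $(q_1+iq_2)\psi=0$. Let $q_3$ be a quadrature of the second mode, of unit variance. Put
\[
\theta:=\gamma^{5/6},\qquad z':=\gamma^{-1/12}z+\sqrt\theta q_3,\qquad q:=q_1+z',\qquad v':=V_t(w)-\varkappa q_2,
\]
where $\varkappa:=[V_t(w),z']/[q_2,q_1]$ is a complex vector of norm $O(\sqrt{\gamma\theta})$. This choice makes $v'$ commute with both $q$ and $q_2$. Define
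\[
x:=\begin{bmatrix}X\\\xi\\q\\q_2\end{bmatrix},\qquad
v:=\begin{bmatrix}\Re v'\\z'\\\Im v'\\0\end{bmatrix},\qquad
\nu:=\begin{bmatrix}\xi-H'X-\varkappa q_2-v'\\q+iq_2-z'\end{bmatrix}.
\]
Let $\bE_*$ be the Gaussian state obtained by replacing $\xi$ with $\ell$. By (O1), this replacement preserves all CCRs, and $[x,v^\rT]=0$.

We check (R1)--(R3) with $d=n+1$ and $L$ independent of $\gamma$. By (\ref{two}), condition (R3) holds and $\|\nu\psi\|=\eps(t)$. The vector $v$ does not involve the observer, and $\|v\psi\|^2\lesssim\theta$, which is (R2). The matrix $D$ is read off from the real and imaginary parts of $\nu$. It has a bounded inverse because $\Im H'=S_0+O(\gamma)$. Finally, for complex $\eta,\alpha_1,\alpha_2$,
\[
\|(\eta\cX+\alpha_1q+\alpha_2q_2)\psi\|^2=\|(\eta\cX+\alpha_1\gamma^{-1/12}z)\psi\|^2+\theta|\alpha_1|^2+|\alpha_1+i\alpha_2|^2 .
\]
Since $\|\gamma^{-1/12}z\psi\|^2\lesssim\theta$, this is $\gtrsim\|\eta\cX\psi\|^2+\theta(|\alpha_1|^2+|\alpha_2|^2)$. Lemma~\ref{lem:lost} and $\gamma=\theta^{6/5}$ now give the lower bound in (R1). The other bounds in (R1) are immediate.

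For real $\alpha_1,\alpha_2$, consider
\[
\zeta:=\eta_0X+\gamma^{1/12}q+i(\alpha_1q+\alpha_2q_2).
\]
The operators $q,q_2$ commute with $\Xi$, while $q_1,q_3$ are centred and independent of the original system. Hence $\Re\bra\Xi\psi,\zeta\psi\ket$ equals (\ref{response}). The same computation, with the entries of $\cX$ in place of $\Xi$, gives $\Re\bE(\cX\zeta)=\Im\bE(\cX\phi_j)$, which is zero by Lemma~\ref{lem:factor}.

The last term of $\zeta$ contributes $-\alpha_2$ to $\Re\bE_*(q\zeta)$ and $\alpha_1$ to $\Re\bE_*(q_2\zeta)$. Both expectations can therefore be made zero with $\alpha_1,\alpha_2=O(\gamma^{1/12})$. Then $\Re\bE_*(x\zeta)=0$, and all coefficients of $\zeta$ are $O(\gamma^{1/12})$. Now (\ref{stein}) gives (\ref{memory}).
\end{proof}

\begin{theorem}\label{th:main}
Suppose $A$ is Hurwitz and (A1), (A2) hold. Suppose also that $\vartheta=-\Theta$ or, more generally, that (A3) holds. Then there are $\gamma_0,c_0>0$ such that, for $0<\gamma<\gamma_0$, the linear observer of Lemma~\ref{lem:branch} solves the CQF problem (\ref{CQF}) in the class of all admissible observers. More precisely, every admissible observer satisfies
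\begin{equation}\label{main}
\cZ\geqslant\cZ_*+c_0\limsup_{T\to\infty}\frac1T\int_0^T\|(\xi(t)-\ell(t))\psi\|^2\rd t .
\end{equation}
The same $\gamma_0$ and $c_0$ serve all data $(R,N,M,\vartheta)$ in a neighbourhood of the given ones.
\end{theorem}
\begin{proof}
We may assume that $\cZ<\infty$, so that $I_T:=\int_0^T\eps(t)^2\rd t$ grows at most linearly. Fix $T$ with $\eps(T)<\infty$. For almost all $t\leqslant T$, the expression
\[
e(t):=r(t)+(a-I)\int_t^T\re^{t-s}r(s)\rd s-\re^{t-T}r(T)
\]
is defined on $\psi$. Young's convolution inequality gives
\begin{equation}\label{young}
\int_0^T\|e(t)\psi\|^2\rd t\lesssim I_T+\eps(T)^2 .
\end{equation}
On the other hand, integration by parts in (\ref{ell}) eliminates $\ell$ from $e(t)$:
\[
e(t)=\xi(t)+(a-I)\int_t^T\re^{t-s}\xi(s)\rd s-\re^{t-T}\xi(T)+\int_t^T\re^{t-s}b\rd Y(s).
\]
By (O2) and spectral truncation, the entries of $\xi(s)\psi$ belong to $\cS_t$ whenever $s\geqslant t$ and $\eps(s)<\infty$. The last integral is a real linear function of $X(t)$ and the inputs after $t$, so it also produces vectors in $\cS_t$. Hence $e_j(t)\psi\in\cS_t$ for all $j$. Lemma~\ref{lem:memory} and (\ref{young}) imply
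\begin{equation}\label{quadratic}
\Big|\int_0^T\Im\bE(e(t)^\rT\phi(t))\rd t\Big|\lesssim\gamma^{1/12}(I_T+\eps(T)^2).
\end{equation}

By Fubini's theorem, the integral in (\ref{quadratic}) equals
\[
\int_0^T\Im\bE\Big(r(t)^\rT\Big(\phi(t)+(a^\rT-I)\int_0^t\re^{s-t}\phi(s)\rd s\Big)\Big)\rd t-\Im\bE\Big(r(T)^\rT\int_0^T\re^{t-T}\phi(t)\rd t\Big).
\]
This differs from the integral of (\ref{factor}) over $[0,T]$ by
\[
O\Big(\eps(T)+\int_0^T\re^{-t}\eps(t)\rd t\Big)=O(\eps(T)+\sqrt{I_T}).
\]
Integrating (\ref{excess}) and using (\ref{Lnorm}), we obtain, for some constant $c$,
\[
\int_0^T\bE(E^\rT E)\rd t-T\cZ_*\geqslant(1-\|\Lambda\|-c\gamma^{1/12})I_T-c\sqrt{I_T}-c(1+\eps(T)^2).
\]
Put $c_0:=\frac12(1-\|\Lambda_0\|)$. For small $\gamma$, the right-hand side is at least $c_0I_T-c'(1+\eps(T)^2)$ with another constant $c'$.

Since $I_T$ grows at most linearly, every interval $[T,T+\sqrt T]$ with large $T$ contains a point $T'$ where $\eps(T')^2$ is at most a fixed multiple of $\sqrt T$. Apply the last inequality at $T'$, use $I_{T'}\geqslant I_T$, divide by $T'$, and let $T\to\infty$. This proves (\ref{main}). The value $\cZ_*$ is attained by the OQHO (\ref{ell}).

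By Lemma~\ref{lem:branch}, all matrices used above depend smoothly on the data, and the same circle $\mathfrak C$ serves nearby data. All constants are therefore locally uniform.
\end{proof}

The local uniformity covers, in particular, the transmission line $N=\sqrt{1-\gamma}M$, provided the assumptions hold at $N=M$.

\section{OBSERVERS WITH ADDITIONAL MODES}\label{sec:modes}

We now show that (O2) cannot be dropped from Theorem~\ref{th:main}, even for linear observers. Consider a degenerate parametric oscillator with pump parameter $0<\kappa<1$, observed through a lossy line:
\begin{equation}\label{DPO}
\Theta=-\vartheta=\bJ,\qquad R=\frac\kappa2\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad M=\frac1{\sqrt2}\bJ,\qquad N=\sqrt{1-\gamma}M .
\end{equation}

\begin{theorem}\label{th:modes}
In the setting of Theorem~\ref{th:main}, suppose the residual $g$ is nonzero. Then there is a stable OQHO of order greater than $n$, driven by $Y$, with $n$ linear combinations of its variables which have the CCR matrix $\vartheta$ and a cost less than $\cZ_*$. For every sufficiently small $\gamma>0$, Theorem~\ref{th:main} applies and $g\ne0$ for the data (\ref{DPO}) and for all data sufficiently close to them.
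\end{theorem}
\begin{proof}
For small $\varepsilon>0$, choose $S=I+O(\varepsilon)$ such that the kernel $h':=S(h+\varepsilon g)$ has the CCR matrix $\vartheta$. The kernel $(S-I)h$ is of the form (\ref{tangent}), so it is orthogonal to $g$. By (\ref{excess}) and (\ref{grad}), the cost of $Y_t(h')$ is
\[
\cZ_*-2\varepsilon\|g\|_2^2+O(\varepsilon^2)<\cZ_* .
\]
Write $h'(s)=c'\re^{sa'}b'$ with a Hurwitz matrix $a'$ of even order. The determinant of $\vartheta':=\int_0^\infty\re^{sa'}b'Jb'^\rT\re^{sa'^\rT}\rd s$ is rational in $(a',b')$. It is not identically zero, since a chain of cavities is a stable OQHO of any even order. An arbitrarily small change of $(a',b')$ thus makes $\vartheta'$ nonsingular, and a small change of $c'$ restores $c'\vartheta'c'^\rT=\vartheta$. Then $\rd\xi'=a'\xi'\rd t+b'\rd Y$ is the required OQHO, with the estimate $c'\xi'$. Its order exceeds $n$ by Theorem~\ref{th:main}.

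For (\ref{DPO}), we have $A_\gamma=-\diag(\alpha_1,\alpha_2)$ with $\alpha_{1,2}:=1\mp\kappa$, and $B=-C=\sqrt{2(1-\gamma)}I$. At $\gamma=0$, $P=\diag(1/\alpha_1,1/\alpha_2)$. Condition (A1) holds because $\alpha_1\ne\alpha_2$. The range of $(P+i\Theta)M^\rT\Ob$ is spanned by $(P-I)(1,i)^\rT$, both of whose entries are nonzero, so (A2) holds.

The Lagrange function is invariant under $h\mapsto\Sigma h\Sigma$, where $\Sigma:=\diag(1,-1)$. At $\gamma=0$, the kernel $h(s)=S_0\re^{sA}K\bJ$ is the unique minimizer of the strictly convex function $\cL_0(\cdot,\Lambda_0)$, so it is diagonal. By local uniqueness, $h$ stays diagonal for small $\gamma$. Its diagonal entries are $h_j(s)=b_j\re^{-a_js}$, where $b_j\ne0$, $a_1\to\alpha_2$ and $a_2\to\alpha_1$ as $\gamma\to0$. Write $\Lambda=\lambda\bJ$. Differentiation of (\ref{Lag}) gives
\[
g_{jj}(s)=k_j\re^{-\alpha_js}-h_j(s)+\sqrt{2(1-\gamma)}\,k_j\int_0^\infty\re^{-\alpha_j|s-u|}h_j(u)\rd u+\lambda h_{3-j}(s),
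\]
where $k_j:=\sqrt{2(1-\gamma)}(1-1/\alpha_j)$. The integral equals
\[
b_j\Big(\frac{2\alpha_j\re^{-a_js}}{\alpha_j^2-a_j^2}-\frac{\re^{-\alpha_js}}{\alpha_j-a_j}\Big).
\]

At $\gamma=0$, we have $g=0$. If $\lambda$ were zero there, the coefficients of $\re^{-\alpha_js}$ would give $b_2=-b_1=\sqrt2\kappa$. Then $\int_0^\infty h_1h_2\rd s=-\kappa^2$, whereas the CCRs require the value $-1$. Hence $\lambda\neq0$ for all small $\gamma$.

Now let $\gamma>0$ and suppose $g=0$. The coefficient of $\re^{-a_1s}$ in $g_{11}$ gives
\[
a_1^2=\alpha_1^2+4(1-\gamma)\kappa=\alpha_2^2-4\gamma\kappa .
\]
Thus $a_1$ differs from $\alpha_2$, and it also differs from $a_2$. The term $\lambda b_1\re^{-a_1s}$ in $g_{22}$ therefore cannot cancel, which is a contradiction. So $g\ne0$, and this persists for nearby data by continuity.
\end{proof}

\section{CONCLUSION}\label{sec:conc}

For nondegenerate CQF problems with sufficiently small losses, the first-order sufficiency of linear observers found in \cite{V2} has a global counterpart at the plant order. No nonlinear or time-varying Markovian observer with the same variables improves on the linear one, and every optimal observer agrees with it in time-averaged mean square. This remains true where additional linear modes do lower the cost. We have not estimated the threshold $\gamma_0$. Nor do we make any claim for large losses, for observers with variables that do not enter the error, or for problems where one of (A1)--(A3) fails.

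\end{document}
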